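# Limits of Pruning Tight Graph Scattering Transforms: A Superpolynomial Lower Bound against Linear Decoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph scattering transform (GST) with $J$ filters has $J^L$ features at depth $L$, and pruning tries to keep only a few of them. We show that polynomially many features cannot suffice in the worst case, even if the discarded ones may be rebuilt linearly. The result holds for the modulus nonlinearity and any fixed tight filter bank that is smooth, with nonconstant magnitudes, on some interval of positive normalized-adjacency frequencies. Tight Hann filters are an example. For large $L$, we construct regular graphs with $\exp(O(L^{1/3}))$ nodes on which any $K$ features linearly explain at most a fraction $K\exp(-cL^{1/3})$ of the energy of layer $L$. The exponent $1/3$ in this inequality is optimal for norm-pooled features, provided the filters obey a Lipschitz and a monotonicity condition on the whole spectrum. In that setting, the largest stable rank of depth-$L$ scattering features, over all datasets of nonnegatively weighted graphs, is $\exp(\Theta(L^{1/3}))$.

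## 1 Introduction

Graph scattering transforms extract features from graph data by alternating a fixed filter bank with a pointwise modulus [2]–[5]. They need no training, and they serve as tractable models of graph convolutional networks (GCNs). Their drawback is size, since each layer multiplies the number of features by $J$.

Ioannidis, Chen and Giannakis [1] proposed the pruned (p)GST, which discards a branch when its share of the parent's energy is at most a threshold $\tau$. They interpret this rule as a rate-distortion tradeoff, and observe experimentally that it performs like principal component analysis (PCA) of the full transform. Its worst-case size is still exponential. Could a better rule, or even PCA itself, always reduce the transform to polynomial size?

Counting energetic tree nodes does not answer this question. If the graph shift is a multiple of the identity, the energy can spread over exponentially many nodes, yet all their feature vectors are proportional. Moreover, without the modulus the filters commute, so layer $L$ has at most $(L+1)^J$ distinct vectors on any graph. A meaningful lower bound must therefore allow discarded features to be rebuilt, and it must come from the nonlinearity.

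### 1.1 Contributions

We prove two results for real, tight filter banks and the modulus nonlinearity.

The first is a lower bound, which needs only local regularity and nondegeneracy of the filters. On explicit simple regular graphs, explaining half of the energy of layer $L$ with a linear decoder takes $\exp(\Omega(L^{1/3}))$ features (Theorem 1 and Corollary 1). This holds for the pooled coefficients of a dataset, and for the node-level features of a single connected graph. The features may be chosen by pruning, reweighting, PCA or training.

The second is a converse, which needs the same filter conditions on the whole spectrum. A single direction, independent of the graph and the signal, always carries a fraction $\exp(-O(L^{1/3}))$ of the norm-pooled energy (Theorem 2). Hence the worst-case stable rank of these features is $\exp(\Theta(L^{1/3}))$. The same holds for average pooling on graphs of the size used in the lower bound.

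## 2 Related work

### 2.1 Compression of scattering features

Threshold pruning is due to [1], and was adopted for covariance scattering in [6]. PCA was applied to graph scattering features in [3]. Häberle and Bölcskei [11] measure the richness of scattering features by a different quantity, Cover's separation capacity. We know of no earlier superpolynomial lower bound, in the depth, that survives linear decoding with constant relative error.

### 2.2 Energy propagation

Zou and Lerman [3] show that the energy left in the wavelet branches contracts by $1-2/N$ per layer on $N$ nodes; see [7] for a generalization. In Euclidean space, decay is exponential under suitable assumptions [8], but it can be arbitrarily slow [9], and subexponential even for Schwartz inputs [10]. These results concern how much energy reaches a layer. Ours concern how many directions that energy occupies.

### 2.3 Origins of the techniques

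Mallat [2] introduced energy as a measure on scattering paths, and showed that the modulus moves energy toward low frequencies. The use of $\|\mathbf z\|_1\ge\|\mathbf z\|_2$ for nonnegative features comes from [3]; we apply it at every scale of a hierarchical graph in the style of Dyson [14]. Viewing commuting filters as noisy observations of a hidden eigenvalue is the standard picture of repeated nondemolition measurements [13]. The exponent $1/3$ is that of monotone regression, and Theorem 2 uses the metric entropy of monotone functions [15]. The new ingredient is that the modulus forces the hidden eigenvalue to keep moving, so that a path reads out a long message stored in the spectrum.

## 3 Background

A graph is represented by a symmetric, entrywise nonnegative shift $\mathbf S\in\mathbb R^{N\times N}$ with $\|\mathbf S\|\le1$. For a simple graph, we use the normalized adjacency matrix. Filters of the normalized Laplacian $\mathbf I-\mathbf S$ are covered by a change of variable. Constants $c,C>0$ depend only on the filter bank, and may change from line to line.

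### 3.1 Graph filter banks

The filters $h=(h_1,\dots,h_J):[-1,1]\to\mathbb R^J$ do not depend on the graph. For an interval $\mathcal I$, consider the following assumptions.

- **(A1)** $\sum_j h_j(\lambda)^2=1$ on $[-1,1]$.
- **(A2)** $\|h(\lambda)-h(\lambda')\|\le\beta|\lambda-\lambda'|$ on $\mathcal I$.
- **(A3)** For some $a_1,\dots,a_J\in[-A,A]$, the function $g:=\sum_j a_jh_j^2$ satisfies $g(\lambda')-g(\lambda)\ge\lambda'-\lambda$ whenever $\lambda\le\lambda'$ lie in $\mathcal I$.

The lower bound needs these for some nondegenerate $\mathcal I\subset(0,1)$. This holds for every tight bank that is $C^1$ near a point of $(0,1)$ where some $(h_j^2)'$ is nonzero.

The upper bound needs $\mathcal I=[-1,1]$. This holds for the uniformly translated tight Hann kernels of [12, Corollary 2], normalized to satisfy (A1). Indeed, order them from left to right and put $g_j=h_j^2$. Then
$$\Big(\sum_j jg_j\Big)'=\sum_{i<j}(j-i)\,g_ig_j\,\big((\log g_j)'-(\log g_i)'\big),$$
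where the sum runs over the nonvanishing filters. The Hann window is strictly log-concave, and at least two translates are nonzero at each frequency. This continuous derivative is therefore positive, and rescaling gives (A3).

### 3.2 Graph scattering transforms

A path is a word $p=(j_1,\dots,j_\ell)$ with letters in $[J]=\{1,\dots,J\}$. Its feature vector is defined by
$$\mathbf z_{\emptyset}=\mathbf x,\qquad \mathbf z_{(p,j)}=|h_j(\mathbf S)\mathbf z_p|.$$
By (A1), the energies of the children of $p$ add up to $\|\mathbf z_p\|^2$. For a unit signal, $P(p):=\|\mathbf z_p\|^2$ is thus the law of a random path.

Scalar coefficients are obtained by *average pooling*, $\phi_p=N^{-1/2}\mathbf 1^\top\mathbf z_p$, or by *norm pooling*, $\phi_p=\|\mathbf z_p\|$. Up to normalization, the former is the output of the pGST, while the latter is what its pruning rule reads.

Let $\mathbf Z_\ell$ be the matrix with columns $\mathbf z_p$, $|p|=\ell$. For a finite dataset of pairs $(\mathbf S,\mathbf x)$, let $\boldsymbol\Phi_\ell$ have one row $(\phi_p)_{|p|=\ell}$ per pair. The *stable rank* of a nonzero matrix is
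$$\operatorname{sr}(\mathbf M):=\|\mathbf M\|_F^2/\|\mathbf M\|^2 .$$
Its reciprocal is the largest fraction of the energy carried by one direction.

## 4 Graphs that resist pruning

Throughout this section, (A1)–(A3) hold on $\mathcal I=[\alpha,\alpha+\gamma]\subset(0,1)$ with $\gamma>0$. Shrinking $\mathcal I$ if needed, we take $\alpha$ and $\gamma$ rational.

### 4.1 Hierarchical graphs

Let $n$ be a large constant, and let $k$ be a large multiple of $n^2$. The node set is $[n]^k$, and $\mathbf x$ is the indicator of the node $o=(1,\dots,1)$. Let $\mathbf E_i$ average a signal over its first $i$ coordinates, with $\mathbf E_0=\mathbf I$ and $\mathbf E_{k+1}:=\mathbf 0$. The matrices $\boldsymbol\Pi_i=\mathbf E_i-\mathbf E_{i+1}$, $0\le i\le k$, are mutually orthogonal projections that sum to $\mathbf I$.

Put $\delta=\gamma/(2k)$, and let $\theta_r=\alpha+r\delta$ for $0\le r\le2k$. A message $w=(w_0,\dots,w_{k-1})\in\{0,1\}^k$, with $w_k:=0$, selects the eigenvalues $\lambda_i=\theta_{2i+w_i}$. Define
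$$\mathbf S_w^\circ=\sum_{i=0}^k\lambda_i\boldsymbol\Pi_i=\lambda_0\mathbf I+\sum_{i=1}^k(\lambda_i-\lambda_{i-1})\mathbf E_i,\qquad \mathbf S_w=\mathbf S^\circ_w+(1-\theta_{2k})\mathbf E_k .$$
Both matrices have positive entries. The second replaces $\lambda_k$ by $1$, and is doubly stochastic.

On these graphs, the nonlinear transform has an exact probabilistic description.

**Lemma 1.** *For either shift, the random path can be coupled with levels $I_0\le I_1\le\cdots$ in $\{0,\dots,k\}$ so that:*

*i) $\Pr((j_1,\dots,j_\ell)=p,\ I_\ell=i)=\|\boldsymbol\Pi_i\mathbf z_p\|^2$;*

*ii) given all letters and levels up to time $\ell$, the next letter is $j$ with probability $h_j(\lambda_{I_\ell})^2$; and*

*iii) for $i<k$ and every path $p$ of length $\ell$ with $P(p)>0$,*
$$\Pr(I_\ell>i\mid p)\ge\tfrac1n\Pr(I_\ell\ge i\mid p).\tag{1}$$

By ii), about $\delta^{-2}$ letters suffice to identify a level that stays fixed. By (1), the path can never identify a level below $k$ with certainty. The level must therefore keep rising.

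### 4.2 Reading the spectrum from a path

Set
$$\varepsilon=n^{-3},\qquad m=\lceil 8A^2\delta^{-2}\log(2/\varepsilon)\rceil=\Theta(k^2).$$
The next lemma shows that the level rises slowly enough to be observed.

**Lemma 2.** *There is $n\ge200$, depending only on the filters, such that for all large $k$ and all $w$, the shift $\mathbf S_w^\circ$ satisfies*
$$\Pr(I_\ell=k)=\sum_{|p|=\ell}\|\mathbf E_k\mathbf z_p\|^2\le e^{-k/2}\qquad(\ell\le80km).$$

Fix this $n$. A path of length $\Theta(k^3)$ then reveals $\Omega(k)$ bits of the message.

**Lemma 3.** *For all large $k$, there are sets $\mathcal A_w$ of paths of length $20km$ such that:*

*i) under $\mathbf S_w^\circ$, the path lies outside $\mathcal A_w$ with probability at most $e^{-ck}$; and*

*ii) each path belongs to $\mathcal A_w$ for at most $2^ke^{-ck}$ messages $w$.*

*In addition, under $\mathbf S_w$ we have $\Pr(I_\ell=k)\ge1/(4n)$ for all $\ell\ge4nkm$.*

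Different messages thus place their energy on nearly disjoint parts of the tree, which leads to the main result.

**Theorem 1.** *Let (A1)–(A3) hold on a nondegenerate subinterval of $(0,1)$, and let $L$ be sufficiently large.*

*i) There is a dataset of simple connected regular graphs, sharing a set of $\exp(O(L^{1/3}))$ nodes and a unit signal, such that for both poolings and every $\ell\ge L/2$, each row of $\boldsymbol\Phi_\ell$ has norm at least $c$, and*
$$\operatorname{sr}(\boldsymbol\Phi_\ell)\ge\exp(cL^{1/3}).$$

*ii) There is a simple connected regular graph with $\exp(O(L^{1/3}))$ nodes, and a unit signal, such that*
$$\operatorname{sr}(\mathbf Z_\ell)\ge\exp(cL^{1/3})\qquad(L/2\le\ell\le L).$$

The bound on the row norms shows that the incompressible coefficients carry a constant share of the input energy.

### 4.3 Rate-distortion tradeoff

**Corollary 1.** *Let $\mathbf M$ be any of the matrices in Theorem 1. Every matrix $\widehat{\mathbf M}$ of the same size and of rank at most $K$ satisfies*
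$$\|\mathbf M-\widehat{\mathbf M}\|_F^2\ge\big(1-Ke^{-cL^{1/3}}\big)\|\mathbf M\|_F^2.\tag{2}$$

For the dataset, (2) covers any encoder into $\mathbb R^K$ followed by a common linear decoder. One example is a pruned tree with $K$ nodes that is fixed after training, as in the experiments of [1].

For the single graph, the $K$ vectors may be chosen with full knowledge of $\mathbf S$ and $\mathbf x$. They may be the features retained on-the-fly by the pGST with any $\tau$, the principal components, or the output channels of a GCN of any depth. If $K$ is polynomial in $L$, their span misses a fraction $1-o(1)$ of the energy of every layer in the deeper half of the tree.

## 5 Optimality of the exponent

General graphs need not admit the monotone coupling of Lemma 1. Even so, they cannot raise the exponent for norm-pooled features.

**Theorem 2.** *Let (A1)–(A3) hold on $[-1,1]$. For each $L\ge1$, there is a nonnegative unit vector $\mathbf u$, depending only on $L$ and the filters, such that for every graph and signal,*
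$$\sum_{|p|=L}u_p\|\mathbf z_p\|\ge e^{-CL^{1/3}}\|\mathbf x\|.\tag{3}$$
*Consequently, every dataset of nonzero signals satisfies $\operatorname{sr}(\boldsymbol\Phi_L)\le e^{2CL^{1/3}}$ under norm pooling. Under average pooling, $\operatorname{sr}(\boldsymbol\Phi_L)\le Ne^{2CL^{1/3}}$ if each graph has at most $N$ nodes.*

For norm pooling, the exponent $1/3$ in (2) therefore cannot be increased, whatever the size of the graphs or the dataset. For average pooling, it cannot be increased on graphs with $\exp(O(L^{1/3}))$ nodes.

## 6 Conclusions

For tight filter banks satisfying (A2) and (A3) locally, no pruning rule with a linear decoder can guarantee both polynomial size and a constant fraction of retained energy. When these conditions hold on the whole spectrum, the worst-case stable rank of norm-pooled features is $\exp(\Theta(L^{1/3}))$.

Theorem 2 controls the leading principal component. It does not show that $\exp(O(L^{1/3}))$ features always retain half of the energy, and we leave that question open. Our bounds are asymptotic, with unoptimized constants, so they do not conflict with the savings observed at small depths in [1]. The lower bound uses graphs of large degree, and does not address non-tight frames or filters adapted to each graph's spectrum.

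## 7 Proofs

We use the Azuma–Hoeffding inequality in the following form. If $X_s$ is an adapted sequence, with $X_s$ in a fixed interval of length $b_s$, then
$$\Pr\Big(\sum_s\big(X_s-\mathbb E[X_s\mid\text{past}]\big)\ge y\Big)\le\exp\Big(-2y^2\Big/\sum_sb_s^2\Big)\qquad(y>0).$$

### 7.1 Proof of Lemma 1

Draw $I_0$ with probabilities $\|\boldsymbol\Pi_i\mathbf x\|^2$. Suppose that i) holds at time $\ell$, and draw the next letter as prescribed by ii). With $\mathbf y=h_j(\mathbf S)\mathbf z_p$, we have
$$\Pr\big((j_1,\dots,j_{\ell+1})=(p,j),\ I_\ell=i\big)=\|\boldsymbol\Pi_i\mathbf y\|^2.$$
Since $\mathbf E_i$ has nonnegative entries,
$$\sum_{s\ge i}\|\boldsymbol\Pi_s\mathbf y\|^2=\|\mathbf E_i\mathbf y\|^2\le\big\|\mathbf E_i|\mathbf y|\big\|^2=\sum_{s\ge i}\|\boldsymbol\Pi_s\mathbf z_{(p,j)}\|^2,$$
with equality for $i=0$. The measure on the right stochastically dominates the one on the left. The quantile coupling gives a Markov kernel, depending on $(p,j)$, that maps the left measure to the right one and never decreases the level. Drawing $I_{\ell+1}$ from this kernel proves i) at time $\ell+1$.

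For iii), note that $\mathbf E_i\mathbf z_p$ is nonnegative. Averaging it over coordinate $i+1$ replaces $n$ values $y_1,\dots,y_n\ge0$ by their mean. Their energy becomes $(\sum_s y_s)^2/n\ge\sum_s y_s^2/n$. Hence $\|\mathbf E_{i+1}\mathbf z_p\|^2\ge\|\mathbf E_i\mathbf z_p\|^2/n$, which is (1). ∎

### 7.2 Proof of Lemma 2

Let $\mathcal B_a$ be the set of $n^a$ nodes that agree with $o$ in coordinates $a+1,\dots,k$, and let $\mathcal B_{-1}=\emptyset$. The shell $\mathcal B_a\setminus\mathcal B_{a-1}$ has size $s_a\le n^a$. Its normalized indicator $\mathbf e_a$ satisfies
$$\mathbf E_i\mathbf e_a=\mathbf e_a\quad(i<a),\qquad \mathbf E_i\mathbf e_a=\sqrt{s_a}\,n^{-i}\mathbf 1_{\mathcal B_i}\quad(i\ge a).$$
The span of $\mathbf e_0,\dots,\mathbf e_k$ contains $\mathbf x=\mathbf e_0$. It is invariant under the filters, and under the modulus, which acts coordinatewise in this basis.

Let $\mathbf H_j$ be the matrix, in this basis, of
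$$h_j(\mathbf S_w^\circ)=h_j(\lambda_0)\mathbf I+\sum_{i=1}^k\big(h_j(\lambda_i)-h_j(\lambda_{i-1})\big)\mathbf E_i.$$
Each difference is at most $\Delta:=3\beta\delta$ in absolute value. Summing geometric series shows that $[\mathbf H_j]_{aa}$ is within $2\Delta$ of $h_j(\lambda_{\max(a-1,0)})$, and that for $a\ne b$,
$$|[\mathbf H_j]_{ab}|\le2\Delta n^{-|a-b|/2},\qquad |[\mathbf H_j]_{aa}-[\mathbf H_j]_{bb}|\le5\Delta|a-b|.\tag{4}$$

Let $\mathbf W=\operatorname{diag}(2^a)$ and $\rho=\sqrt{2/n}\le1/2$. Split $\mathbf G_j:=\mathbf W^{1/2}\mathbf H_j\mathbf W^{-1/2}$ into its diagonal part $\mathbf D_j$ and its off-diagonal part $\mathbf O_j$, and put $\mathbf R_j=\mathbf G_j^\top-\mathbf G_j$. By (4), $|[\mathbf O_j]_{ab}|\le2\Delta\rho^{|a-b|}$. Bounding operator norms by row and column sums gives
$$\|\mathbf O_j\|\le8\Delta\rho,\qquad\|\mathbf R_j\|\le16\Delta\rho,\qquad\|\mathbf R_j\mathbf D_j-\mathbf D_j\mathbf R_j\|\le160\Delta^2\rho.$$

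By (A1), $\sum_j\mathbf G_j^2=\mathbf I$, so $\sum_j\mathbf G_j^\top\mathbf G_j=\mathbf I+\sum_j\mathbf R_j\mathbf G_j$. Taking symmetric parts yields
$$\sum_j\mathbf G_j^\top\mathbf G_j=\mathbf I+\tfrac12\sum_j\big(\mathbf R_j\mathbf D_j-\mathbf D_j\mathbf R_j+\mathbf R_j\mathbf O_j-\mathbf O_j^\top\mathbf R_j\big)\preceq(1+144J\Delta^2\rho)\mathbf I.$$
Equivalently, $\sum_j\mathbf H_j\mathbf W\mathbf H_j\preceq(1+144J\Delta^2\rho)\mathbf W$. The modulus preserves $\mathbf z^\top\mathbf W\mathbf z$, and therefore
$$\sum_{|p|=\ell}\mathbf z_p^\top\mathbf W\mathbf z_p\le\exp(144J\Delta^2\rho\,\ell).$$

For $\ell\le80km$, the exponent is at most $Ck\,n^{-1/2}\log n$, with $C$ independent of $n$ and $k$. Choose $n\ge200$ so that this is at most $k/10$. Finally, Cauchy–Schwarz gives
$$\|\mathbf E_k\mathbf z\|^2\le\mathbf z^\top\mathbf W\mathbf z\sum_{a=0}^k2^{-a}n^{a-k}\le2^{1-k}\,\mathbf z^\top\mathbf W\mathbf z,$$
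and $2^{1-k}e^{k/10}\le e^{-k/2}$ for large $k$. ∎

### 7.3 Proof of Lemma 3

**Readings.** Cut the path into blocks of $m$ letters. For the block $j_{\ell+1},\dots,j_{\ell+m}$, put $I^-=I_\ell$, $I^+=I_{\ell+m}$, and
$$\bar a=\frac1m\sum_{s=\ell+1}^{\ell+m}a_{j_s},\qquad\bar g=\frac1m\sum_{s=\ell}^{\ell+m-1}g(\lambda_{I_s}).$$
Call the block *accurate* if $|\bar a-\bar g|<\delta/2$. By Lemma 1 ii) and Azuma–Hoeffding, a block is inaccurate with probability at most $2e^{-m\delta^2/(8A^2)}\le\varepsilon$, given all letters and levels up to its start.

The *reading* of the block is the index $r\in\{0,\dots,2k\}$ for which $g(\theta_r)$ is nearest to $\bar a$, with ties broken downward. It depends on the letters only, and not on $w$. Put $\hat I=\lfloor r/2\rfloor$.

By (A3), the values $g(\theta_r)$ increase in steps of at least $\delta$. Under $\mathbf S^\circ_w$, an accurate block therefore satisfies
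$$2I^-+w_{I^-}\le r\le2I^++w_{I^+},\qquad\text{and hence}\qquad I^-\le\hat I\le I^+.\tag{5}$$
Under $\mathbf S_w$, the same holds whenever $I^+<k$. Since $\hat I\le k$, accuracy implies $\hat I\le I^+$ for both shifts.

Apply (1) to each path ending with this block, taking $i=\hat I$ whenever $\hat I<k$. For both shifts, this gives
$$\Pr(\hat I=k\text{ or }I^+>\hat I\mid\text{earlier letters})\ge\tfrac1n\Pr(I^+\ge\hat I\mid\text{earlier letters})\ge\frac{1-\varepsilon}{n}.\tag{6}$$

**The sets, and claim ii).** For a path $p$ of $20k$ blocks, let $\kappa_r(p)$ be the smaller of $4n^2$ and the number of blocks with reading $r$. Define
$$\mathcal A_w=\Big\{p:\ \sum_{i<k}\kappa_{2i+w_i}(p)\ge16k\Big\}.$$
Fix $p$ and draw $w$ uniformly. The summands are independent, and their total mean is at most $10k$. Also,
$$\sum_{i<k}(\kappa_{2i}-\kappa_{2i+1})^2\le4n^2\cdot20k.$$
By Azuma–Hoeffding, $p\in\mathcal A_w$ with probability at most $e^{-0.9k/n^2}$. This proves ii).

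**Claim i).** Work under $\mathbf S_w^\circ$, and divide the blocks into consecutive pairs. A pair with estimates $\hat I_1,\hat I_2$ is *successful* if $\hat I_1=k$ or $\hat I_2>\hat I_1$. Success depends on the letters only. By (5), it occurs if the first block satisfies the event in (6) and the second block is accurate. Its probability given the earlier letters is thus at least $(1-\varepsilon)^2/n\ge1/(2n)$.

Collect the pairs into $T=10k/n^2$ consecutive groups of $n^2$ pairs.

- Given the earlier letters, a group has no successful pair with probability at most $e^{-n/2}\le0.01$.
- Given the earlier letters and levels, a group has an inaccurate block with probability at most $2n^2\varepsilon\le0.01$.

Call a group *good* if it has neither defect. Apply Azuma–Hoeffding to each defect in its own filtration, and use Lemma 2. Except with probability $2e^{-2(0.04)^2T}+e^{-k/2}\le e^{-ck}$, at least $0.9T$ groups are good and $I_{20km}<k$. Assume that this event occurs.

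By (5), no accurate block has $\hat I=k$, and the level strictly increases within each good group. Good groups contain at least $18k$ blocks. Since the level changes at most $k$ times, it is constant on at least $17k$ of these blocks. By (5), each such block at level $i$ has reading $2i+w_i$.

These constant blocks at level $i$ lie in at most two good groups. If they met three, monotonicity would make the level constant on the middle one. Hence there are at most $4n^2$ of them for each $i$, and $\sum_{i<k}\kappa_{2i+w_i}(p)\ge17k$. Thus $p\in\mathcal A_w$.

**The last claim.** Work under $\mathbf S_w$. If a block is accurate and satisfies the event in (6), then (5) shows that $I^+=k$ or $I^+>I^-$. This has probability at least $(1-\varepsilon)/n-\varepsilon\ge1/(2n)$. Sum over the first $4nk$ blocks, at most $k$ of which contain a change of level, to obtain
$$2k\le k+4nk\Pr(I_{4nkm}=k).$$
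Monotonicity of the level completes the proof. ∎

### 7.4 Proof of Theorem 1

We first work with weighted graphs, and make them simple at the end.

**Changing the top eigenvalue.** Suppose that two shifts $\mathbf S,\mathbf S^\circ$ commute with an orthogonal projection $\mathbf E$, and agree on its kernel. Then
$$h_j(\mathbf S)\mathbf z-h_j(\mathbf S^\circ)\mathbf z^\circ=h_j(\mathbf S)(\mathbf z-\mathbf z^\circ)+\big(h_j(\mathbf S)-h_j(\mathbf S^\circ)\big)\mathbf E\mathbf z^\circ.$$
Both filter banks are isometries, and the modulus is nonexpansive. For a common input, induction gives
$$\|\mathbf Z_\ell-\mathbf Z_\ell^\circ\|_F\le2\sum_{s<\ell}\|\mathbf E\mathbf Z_s^\circ\|_F.\tag{7}$$
For $\mathbf S_w$, $\mathbf S^\circ_w$ and $\mathbf E=\mathbf E_k$, Lemma 2 bounds this by $2\ell e^{-k/4}$ when $\ell\le80km$. Since $km=\Theta(k^3)$, Lemma 3 i) also holds for $\mathbf S_w$, with a smaller $c$.

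For longer paths, write $p\in\mathcal A_w$ if the prefix of length $20km$ lies in $\mathcal A_w$. Both parts of Lemma 3 then hold at every layer $\ell\ge20km$, by energy conservation.

**An operator norm bound.** Fix $\ell\ge20km$. Let $\mathbf y^w_p$ be scalars or vectors with $\|\mathbf y_p^w\|\le\|\mathbf z_p^w\|$, where $\mathbf z_p^w$ are the features of either family of shifts. Let $\mathbf Y$ be the block matrix with entry $2^{-k/2}\mathbf y_p^w$ in block row $w$ and column $p$. Split it as $\mathbf Y_{\rm in}+\mathbf Y_{\rm out}$, according to whether $p\in\mathcal A_w$.

Lemma 3 i) gives $\|\mathbf Y_{\rm out}\|_F^2\le e^{-ck}$. For any vector $\mathbf b$, Cauchy–Schwarz and Lemma 3 ii) give
$$\|\mathbf Y_{\rm in}\mathbf b\|^2=2^{-k}\sum_w\Big\|\sum_{p\in\mathcal A_w}b_p\mathbf y^w_p\Big\|^2\le2^{-k}\sum_w\sum_{p\in\mathcal A_w}b_p^2\le e^{-ck}\|\mathbf b\|^2.$$
Therefore
$$\|\mathbf Y\|\le2e^{-ck/2}.\tag{8}$$

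**Part i).** Let $k$ be the largest multiple of $n^2$ with $4nkm\le L/2$, so that $k=\Theta(L^{1/3})$. Take the dataset $\{(\mathbf S_w,\mathbf x)\}_w$, and let $\ell\ge L/2$.

Under norm pooling, every row has norm one. Under average pooling, its squared norm is $\sum_p\|\mathbf E_k\mathbf z_p\|^2=\Pr(I_\ell=k)\ge1/(4n)$. Applying (8) to $\mathbf Y=2^{-k/2}\boldsymbol\Phi_\ell$ gives $\operatorname{sr}(\boldsymbol\Phi_\ell)\ge e^{ck}/(16n)$ in both cases.

**Part ii).** Now let $k$ be the largest multiple of $n^2$ with $20km\le L/2$. Then $k=\Theta(L^{1/3})$, and $L\le80km$ for large $L$. On $N=2^kn^k$ nodes, take the signal $2^{-k/2}\bigoplus_w\mathbf x$ and the shifts
$$\mathbf S^\circ=\bigoplus_w\mathbf S_w^\circ,\qquad\mathbf S=\mathbf S^\circ+(1-\theta_{2k})\frac{\mathbf 1\mathbf 1^\top}{N}.$$
The matrix $\mathbf S$ is positive and doubly stochastic. For $L/2\le\ell\le L$, inequality (8) applies to $\mathbf Y=\mathbf Z_\ell^\circ$, while (7) applies with $\mathbf E=\bigoplus_w\mathbf E_k$. Hence
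$$\|\mathbf Z_\ell\|\le2e^{-ck/2}+2Le^{-k/4}.$$
Since $\|\mathbf Z_\ell\|_F=1$, the bound follows.

**Simple graphs.** The final shifts in both parts are symmetric and doubly stochastic, with positive rational entries. In each part, there is one even integer $d=\exp(O(k))$ for which every $dS_{uv}$ is an even integer.

Order the nodes, and replace each by a copy of $\mathbb Z_{d+1}$. For $u<v$, join element $s$ of copy $u$ to elements $s+1,\dots,s+dS_{uv}$ of copy $v$. Within copy $u$, join $s$ to $s\pm1,\dots,s\pm dS_{uu}/2$. The resulting graph is simple, connected and $d$-regular, with $\exp(O(k))$ nodes.

Lift a signal by repeating its values on the copies and dividing by $\sqrt{d+1}$. This isometry intertwines $\mathbf S$ with the new normalized adjacency matrix. It also commutes with the modulus, and preserves both poolings. All row norms and stable ranks in the statement are therefore unchanged. ∎

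### 7.5 Proof of Corollary 1

Let $\boldsymbol\Pi$ be the orthogonal projection onto the column space of $\widehat{\mathbf M}$. Then
$$\|\mathbf M-\widehat{\mathbf M}\|_F^2\ge\|\mathbf M\|_F^2-\|\boldsymbol\Pi\mathbf M\|_F^2\ge\|\mathbf M\|_F^2-K\|\mathbf M\|^2,$$
and Theorem 1 applies. ∎

### 7.6 Proof of Theorem 2

Let $\|\mathbf x\|=1$ and $t=L^{1/3}$. We construct a law $Q^*$ on paths, independent of $(\mathbf S,\mathbf x)$, such that $Q^*\ge e^{-Ct}P$ on a set of $P$-probability at least $e^{-Ct}$.

**Tilting the path law.** For $\mathbf z_p\ne\mathbf 0$, let $\nu_p$ be the spectral probability measure of $\mathbf z_p/\|\mathbf z_p\|$ with respect to $\mathbf S$. Denote its mean by $\mu_p$ and its variance by $v_p$. The next letter is $j$ with probability $\pi_j=\int h_j^2\,d\nu_p$. For $\pi_j>0$, put
$$d_j=\pi_j^{-1}\int(\lambda-\mu_p)h_j(\lambda)^2\,d\nu_p,$$
and put $d_j=0$ otherwise. Then $\sum_j\pi_jd_j=0$. Nonnegativity of $\mathbf S$ gives $|\mathbf y|^\top\mathbf S|\mathbf y|\ge\mathbf y^\top\mathbf S\mathbf y$, so for $\pi_j>0$,
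$$\mu_{(p,j)}\ge\mu_p+d_j.\tag{9}$$

By (A3),
$$v_p\le\operatorname{Cov}_{\nu_p}(\lambda,g)=\sum_ja_j\pi_jd_j\le2A\sum_j\pi_j(d_j)_+.$$
Using $e^y\ge1+y+y_+^2/2$ and Jensen's inequality, we obtain
$$\zeta_p:=\sum_j\pi_je^{td_j}\ge1+\frac{t^2v_p^2}{8A^2}.\tag{10}$$

Define the tilted law by $Q(j\mid p)=\pi_je^{td_j}/\zeta_p$. Along a path of length $L$, index these quantities by the prefix length $\ell$. By (9), the increments $d_j$ along the path sum to at most $2$. On the support of $P$, it follows that
$$\log\frac{Q(p)}{P(p)}\le2t-\sum_{\ell<L}\log\zeta_\ell.$$
In particular, $Q\le e^{2t}P$. Since relative entropy is nonnegative, also $\mathbb E_Q\sum_\ell\log\zeta_\ell\le2t$. With $Q$-probability at least $3/4$, we therefore have
$$\sum_{\ell<L}\log\zeta_\ell\le8t.\tag{11}$$

**Approximating the mean frequency.** By (9) and $\zeta_\ell\ge1$, the process $e^{-t\mu_\ell}$ is a $Q$-supermartingale. Put $T_0=0$. Let $T_{i+1}$ be the first time in $(T_i,L]$ at which $\mu$ differs from $\mu_{T_i}$ by at least $1/t$, or $L$ if there is none.

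With $D_i=\mu_{T_{i+1}}-\mu_{T_i}$, optional stopping gives $\mathbb E_Qe^{-tD_i}\le1$. The elementary inequality $e^{-y}\ge1-y+e^{-1}|y|\,1_{\{|y|\ge1\}}$ then yields
$$\mathbb E_Q\sum_i|D_i|\,1_{\{|D_i|\ge1/t\}}\le e\,\mathbb E_Q\sum_iD_i\le2e.$$
Consider the sequence indexed by $0\le\ell<L$ that equals $\mu_{T_i}$ on $[T_i,T_{i+1})$. It stays within $1/t$ of $\mu_\ell$. By Markov's inequality, its total variation is at most $22$ with $Q$-probability at least $3/4$.

We now use [15, Theorem 2.7.5]: for any probability measure on $\mathbb R$, the monotone functions with values in $[0,1]$ have an $\eta$-net in $L^4$ of logarithmic size at most $C_0/\eta$, where $C_0$ is absolute. A bounded sequence of bounded variation is a difference of two bounded monotone sequences.

Apply this with the uniform measure on $\{0,\dots,L-1\}$, and clip the approximants to $[-1,1]$. We obtain a set $\mathcal F\subset[-1,1]^L$, depending only on $L$, with $\log|\mathcal F|\le Ct$. It approximates every $[-1,1]$-valued sequence of variation at most $22$ to within $1/t$ in normalized $\ell^4$. Thus, with $Q$-probability at least $3/4$, some $f\in\mathcal F$ satisfies
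$$\sum_{\ell<L}(\mu_\ell-f_\ell)^4\le16L/t^4=16/t.\tag{12}$$

**Comparison with product laws.** Define
$$q_j(\lambda)=(1-t^{-2})h_j(\lambda)^2+\frac{1}{Jt^2},\qquad Q_f(p)=\prod_{\ell<L}q_{j_{\ell+1}}(f_\ell),\qquad Q^*=\frac1{|\mathcal F|}\sum_{f\in\mathcal F}Q_f.$$
Let $1+\chi_\ell(f)=\sum_j\pi_j^2/q_j(f_\ell)$, where $\pi$ is the letter law after the prefix of length $\ell$. For each fixed $f$, successive conditioning shows that
$$\mathbb E_P\left[\frac{P(p)}{Q_f(p)\prod_{\ell<L}(1+\chi_\ell(f))}\right]=1.$$
Use Markov's inequality, a union bound, and $Q\le e^{2t}P$. With $Q$-probability at least $3/4$, we get
$$P(p)\le4e^{2t}|\mathcal F|\,Q_f(p)\prod_{\ell<L}(1+\chi_\ell(f))\qquad\text{for all }f\in\mathcal F.\tag{13}$$

It remains to bound $\chi_\ell$. Write $q=q(f_\ell)$ and $H=\|\sqrt\pi-\sqrt q\|$. Since $q_j\ge1/(Jt^2)$,
$$\chi_\ell=\sum_j\frac{(\pi_j-q_j)^2}{q_j}\le8H^2+2Jt^2H^4\le4t^{-2}+(2J+4)t^2H^4.$$
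The reverse triangle inequality in $L^2(\nu_\ell)$ and (A2) give
$$\sum_j\big(\sqrt{\pi_j}-|h_j(f_\ell)|\big)^2\le\int\|h(\lambda)-h(f_\ell)\|^2d\nu_\ell\le\beta^2\big(v_\ell+(\mu_\ell-f_\ell)^2\big).$$
Also, $\sum_j(|h_j(f_\ell)|-\sqrt{q_j})^2\le\sum_j|h_j(f_\ell)^2-q_j|\le2t^{-2}$. Combining these bounds,
$$\chi_\ell\le C\big(t^2v_\ell^2+t^{-2}+t^2(\mu_\ell-f_\ell)^4\big).$$
By (10) and Bernoulli's inequality, $\log(1+Ct^2v_\ell^2)\le C'\log\zeta_\ell$. Hence
$$\log(1+\chi_\ell)\le C\big(\log\zeta_\ell+t^{-2}+t^2(\mu_\ell-f_\ell)^4\big).\tag{14}$$

**Conclusion.** Let $\mathcal G$ be the set of paths in the support of $P$ on which (11), (12) and (13) all hold. Then $Q(\mathcal G)\ge1/4$, so $P(\mathcal G)\ge e^{-2t}/4$.

For $p\in\mathcal G$, take $f$ from (12) and sum (14). Since $L=t^3$, the sum is at most $Ct$. Now (13) and $\log|\mathcal F|\le Ct$ give $P(p)\le e^{Ct}Q^*(p)$. With $u_p=\sqrt{Q^*(p)}$,
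$$\sum_pu_p\|\mathbf z_p\|\ge\sum_{p\in\mathcal G}\sqrt{Q^*(p)P(p)}\ge e^{-Ct/2}P(\mathcal G).$$
This proves (3) for unit signals, and homogeneity gives the general case.

Under norm pooling, each row has norm $\|\mathbf x\|$, so (3) implies $\|\boldsymbol\Phi_L\mathbf u\|^2\ge e^{-2Ct}\|\boldsymbol\Phi_L\|_F^2$. Under average pooling, nonnegativity of $\mathbf z_p$ gives $N^{-1/2}\|\mathbf z_p\|\le\phi_p\le\|\mathbf z_p\|$. The same inequality then holds with an additional factor $1/N$. ∎
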